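\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ILB}{\mathrm{ILB}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}

\title{A Randomized Approximation Scheme for the Traveling Tournament Problem with Fixed Trip Length in Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Traveling Tournament Problem (TTP-$k$), $n$ teams play a double round-robin without byes or immediate rematches, every home stand and road trip has at most $k$ games, and the total travel is to be minimized. For each fixed $k\geq3$, the problem is APX-hard in general metrics and has an approximation scheme on the line. In this paper, we give a randomized polynomial-time approximation scheme for every fixed $k\geq 2$ when the teams travel in a given edge-weighted planar graph or, more generally, in a graph that excludes a fixed minor. This covers every minor-closed class of graphs except the class of all graphs. The classical independent lower bound is too weak for this purpose: for $k=3$, we show that it can miss the optimum by a constant factor in large outerplanar instances. We replace it with a linear program that couples the trips a team makes with the trips it hosts, and we show how to round this program to a feasible schedule in any metric.
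\end{abstract}

\section{Introduction}
The traveling tournament problem (TTP-$k$) of Easton, Nemhauser and Trick~\cite{ENT01} is the standard model of travel in sports scheduling; see~\cite{survey} for a recent overview. An even number $n\geq4$ of teams play on $2n-2$ days. Every team plays once a day, and it visits every other team exactly once. The task is to minimize the total traveling distance under the following rules.

\medskip
\noindent\textbf{Traveling Tournament Problem (TTP-$k$)}
\begin{itemize}
\item \emph{No-repeat}: The two games of a pair of teams are not on consecutive days.
\item \emph{Direct-traveling}: A team starts and ends the season at home, and it moves straight from the venue of each game to the venue of its next game.
\item \emph{At-most-$k$}: No team has more than $k$ home games in a row or more than $k$ away games in a row.
\end{itemize}

The distances are assumed to form a metric. The problem is NP-hard for $k=3$~\cite{TW11}, for every fixed $k>3$~\cite{Cha21}, and for $k=n-1$~\cite{Bha16}. TTP-2 has a polynomial-time approximation scheme (PTAS)~\cite{TW12,Ima21,ZXtwo}. On the other hand, Bendayan \emph{et al.}~\cite{BCC23} proved APX-hardness for $k=n-1$, and Zhao and Xiao~\cite{ZXapx} proved it for every fixed $k\geq3$.

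Zhao and Xiao point out that their hardness result may fail when the distances have geometric structure. This does happen on the line, where Hoshino and Kawarabayashi~\cite{HK12} began the study and an approximation scheme was found in~\cite{ZXline}. We are not aware of a published scheme for $k\geq3$ even on trees.

In this paper, the teams travel along shortest paths in a network. We give a randomized PTAS for every fixed $k$ on planar networks and, more generally, on networks that exclude a fixed minor. Together with~\cite{ZXapx}, this determines the minor-closed classes on which TTP-$k$ has such a scheme. Table~\ref{overview} summarizes the situation.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
\hline
Network & Paths & Trees, planar and minor-free graphs & All graphs\\
\hline
Fixed $k\geq3$ & PTAS~\cite{ZXline} & Randomized PTAS \textbf{[This Paper]} & APX-hard~\cite{ZXapx}\\
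\hline
\end{tabular}
\caption{The approximability of TTP-$k$ on classes of edge-weighted graphs.}
\label{overview}
\end{table}

The published guarantees that apply to planar graphs are those for general metrics. The ratio is $139/87+\varepsilon$ for $k=3$~\cite{ZXX}, $13/8+\varepsilon$ for $k=4$~\cite{ZXfour}, $(5k-7)/(2k)+O(k/n)$ for $k\geq5$~\cite{YIMM}, and $5$ for arbitrary $k$~\cite{ZXfive}. Such analyses rest on the \emph{independent lower bound} (ILB)~\cite{ENT03} or on weaker bounds. The ILB lets each team choose its best trips of at most $k$ games, ignoring all other teams.

The problem of a single team is capacitated vehicle routing, which has a PTAS on planar graphs for fixed capacity~\cite{BKS19}; see~\cite{CFKL20} for minor-free graphs. It is therefore tempting to route each team separately and then fit the trips into a schedule. This cannot give a PTAS, because the guests of a team may dictate its home stands, and its home stands determine how many trips it makes. The following statement is proved in Appendix~\ref{app}.

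\begin{proposition}\label{gap}
There are a constant $c>0$ and arbitrarily large instances of TTP-3 on outerplanar graphs with $\OPT\geq(1+c)\cdot\ILB$.
\end{proposition}

\section{Preliminary}
We fix $k\geq2$ and a graph $F$. The input is a connected $F$-minor-free graph $G$ with non-negative edge lengths and a set $V$ of $n$ teams placed on its vertices. A vertex may hold any number of teams, including none. We write $w$ for the shortest-path distance, $w(S)$ for the total travel of a schedule $S$, and $\OPT$ for its minimum. The game of team $i$ at the home of team $v$ is the arc $(i,v)$. The letters H and A stand for home and away. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$ with all other parameters fixed.

Let $o$ be a team that minimizes $\sum_{v\in V}w(o,v)$. Put $r(x)=w(o,x)$ and
\[
\Lambda=n\sum_{v\in V}r(v).
\]
All errors will be measured against $\Lambda$. We have $\Lambda\leq\sum_{i,v}w(i,v)\leq2\Lambda$. The length of a trip of team $i$ is between $2/k$ times and $2$ times the sum of the distances from $i$ to its hosts. Hence every feasible schedule $S$ satisfies the familiar bounds (cf.~\cite{WN14})
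\begin{equation}\label{basic}
2\Lambda/k\leq w(S)\leq4\Lambda .
\end{equation}

\subsection{Graph Decompositions}
We use three known results. The first two concern $F$-minor-free graphs, and $c_F$ is a constant that depends only on $F$.

\begin{lemma}[\cite{KPR93,FT03}]\label{kpr}
For any $D>0$, one can sample in polynomial time a partition of the vertices of $G$ into connected clusters such that any two vertices of a cluster are at distance at most $D$ in $G$, and each edge of length $\ell$ joins different clusters with probability at most $c_F\ell/D$.
\end{lemma}

\begin{lemma}[\cite{DeVos,DHK05}]\label{dhk}
For any integer $a\geq2$, the vertices of an $F$-minor-free graph can be partitioned in polynomial time into $a$ sets such that deleting any one of them leaves a graph of treewidth at most $c_Fa$.
\end{lemma}

A digraph on $n$ vertices is a \emph{robust $(\nu,\tau)$-outexpander} if, for every vertex set $X$ with $\tau n\leq|X|\leq(1-\tau)n$, at least $|X|+\nu n$ vertices have at least $\nu n$ in-neighbors in $X$.

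\begin{lemma}[K\"uhn and Osthus~\cite{KO13}]\label{ko}
For every $\alpha>0$ there is $\tau>0$ such that, for every $\nu>0$ and all sufficiently large $n$, the following holds. If all in-degrees and out-degrees of a robust $(\nu,\tau)$-outexpander on $n$ vertices are equal and at least $\alpha n$, then its arcs can be partitioned into Hamilton cycles in polynomial time.
\end{lemma}

\subsection{The Framework of the Algorithm}
The algorithm divides the teams into \emph{blocks} of constant size, solves a linear program, and rounds the solution. The program chooses how each block behaves during a window of constantly many days and how each team visits each block (Section~\ref{sec:lp}). In Section~\ref{sec:blocks}, we choose the blocks at random and transform an optimal schedule into a solution of the program of nearly the same cost. In Section~\ref{sec:round}, we turn any solution of the program into a feasible schedule of nearly the same cost. This proves our main result.

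\begin{theorem}\label{main}
For every fixed $k\geq2$, graph $F$ and $\varepsilon>0$, there is a randomized polynomial-time algorithm that, given an instance of TTP-$k$ on an $F$-minor-free graph, always returns a feasible schedule $S$, and $\Ex[w(S)]\leq(1+\varepsilon)\cdot\OPT$.
\end{theorem}

Every finite metric is the shortest-path metric of a complete graph. So Theorem~\ref{main} and the APX-hardness in~\cite{ZXapx} give a dichotomy.

\begin{corollary}
Fix $k\geq3$ and a minor-closed class $\mathcal G$ of graphs. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, TTP-$k$ on edge-weighted graphs from $\mathcal G$ has a randomized PTAS if and only if $\mathcal G$ is not the class of all graphs.
\end{corollary}

\section{The Block Program}\label{sec:lp}
Let $W\geq4$ be an even constant. A \emph{window} consists of $W$ days, numbered $1,\dots,W$. Put $N=\lfloor(2n-2)/W\rfloor-1$, and assume that $n$ is large enough to have $N\geq1$. Then $N\leq n$, and $N$ windows cover all but fewer than $2W$ days of the season.

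A \emph{pattern} is a word in $\{\mathrm H,\mathrm A\}^W$ without $k+1$ equal consecutive letters. A \emph{route} $P$ is a sequence $v_1,\dots,v_\ell$ of $1\leq\ell\leq k$ distinct teams together with an interval $I(P)$ of $\ell$ days of the window. It \emph{occupies} $v_j$ on the $j$th day of $I(P)$. Let $\B$ be a partition of $V$ into blocks.

\begin{definition}[Timetable]
A \emph{timetable} of a block $B$ consists of
\begin{enumerate}
\item a pattern for each team of $B$;
\item a set of routes inside $B$, called \emph{offers}, that occupy each team exactly once on each of its home days and never on its away days;
\item for each team of $B$ and each maximal interval $J$ of its away days, a partition of $J$ into intervals $I$. Each such pair $(I,J)$ is a \emph{slot} of the team.
\end{enumerate}
\end{definition}

A timetable does not say who takes an offer or where a team goes during a slot.

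\begin{definition}[Plan]
A \emph{request} is a pair $(P,J)$, where $P$ is a route and $J\supseteq I(P)$ is an interval of at most $k$ days of the window. A \emph{plan} of team $i$ for block $B$ is a set of requests whose routes lie in $B\setminus\{i\}$ and pairwise share no team. If $P$ visits $v_1,\dots,v_\ell$, the \emph{cost} of the request for $i$ is
\[
w_i(P,J)=w(x,v_1)+w(v_1,v_2)+\dots+w(v_{\ell-1},v_\ell)+w(v_\ell,y).
\]
Here $x=i$ if $I(P)$ and $J$ have the same first day, and $x=o$ otherwise. Likewise, $y=i$ if they have the same last day, and $y=o$ otherwise.
\end{definition}

Thus a trip may consist of several routes, and then it is charged as if it passed through $o$ between them. The routes of a plan may use the same days, since they can be played in different windows.

The \emph{block program} chooses a probability distribution over the timetables of each block, and one over the plans of each team for each block. Let $\beta(P)$ be the probability that $P$ is an offer, $\alpha(i,I,J)$ the probability that $(I,J)$ is a slot of $i$, and $q(i,P,J)$ the probability that $i$ requests $(P,J)$. These are linear in the variables. The program minimizes $\sum_{i,P,J}q(i,P,J)\,w_i(P,J)$ subject to
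\begin{align}
\sum_{i,J}q(i,P,J)&=N\beta(P)&&\text{for every route $P$ inside a block,}\label{lp1}\\
\sum_{P:\,I(P)=I}q(i,P,J)&=N\alpha(i,I,J)&&\text{for all $i$, $I$ and $J$.}\label{lp2}
\end{align}
We denote its optimal value by $\LP(\B)$. The program is feasible: take $N$ windows of any feasible schedule and make every game its own route. If the blocks have constant size, it has $O(n^2)$ variables and can be solved in polynomial time.

\section{The Construction of the Blocks}\label{sec:blocks}
\subsection{The portal tree}
\begin{definition}[Portal tree]
A \emph{portal tree} $\T$ is a rooted tree whose leaves are the teams. Every internal node $z$ carries a vertex of $G$, called its \emph{portal} and also denoted by $z$. For distinct teams $u,v$, let $w_\T(u,v)$ be the minimum of $w(u,z)+w(z,v)$ over their common ancestors $z$. The tree has \emph{order} $t$ if its depth is at most $t$ and $r(z)\leq t\cdot r(v)$ whenever $z$ is an ancestor of a team $v$.
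\end{definition}

We need a portal tree of constant order that nearly preserves distances. The form of the error and the division into bands below come from the work of Becker, Klein and Schild on vehicle routing~\cite{BKS19}. The rest combines known decompositions.

An \emph{elimination forest} of a graph is a rooted forest on its vertices in which the ends of every edge are an ancestor and a descendant. In such a forest, every connected subgraph contains a vertex that is an ancestor of all its other vertices. The next lemma is due to Dvo\v{r}\'ak and Sereni~\cite{DS20}; we recall the argument to show that it is algorithmic.

\begin{lemma}\label{td}
For every $\gamma>0$ there is $d=d(F,\gamma)$ with the following property. Given an $F$-minor-free graph, one can in polynomial time delete a random set of vertices, each with probability at most $\gamma$, and find an elimination forest of the rest with at most $d$ levels.
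\end{lemma}
\begin{proof}
Apply Lemma~\ref{dhk} with at least $2/\gamma$ sets and delete a random one. Compute a tree decomposition of constant width~\cite{Bod96} and turn its bags into cliques. This gives a chordal graph whose clique number $\omega$ is bounded by a constant. Put $a=\lceil2\omega/\gamma\rceil$.

We proceed by induction on the clique number, a single vertex being trivial. Take the breadth-first layers of a component. In a connected chordal graph with an edge, every layer has a smaller clique number than the graph, and the neighbors in layer $j-1$ of any component of layer $j$ form a clique~\cite{KP08}. Delete the layers in a random residue class modulo $a$, and recursively treat each component of each remaining layer. The surviving vertices of a clique in one layer lie on a single path from a root. So we may hang the forest of each component below its deepest surviving neighbor in the previous layer, if there is one. The result is an elimination forest. Each round of the induction multiplies the number of levels by at most $a$ and deletes a vertex with probability at most $1/a$. Thus $d=a^\omega$ suffices.
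\end{proof}

\begin{lemma}\label{portal}
For every $\varepsilon\in(0,1)$ there is an integer $t=t(F,\varepsilon)$ such that one can sample in polynomial time a portal tree of order $t$ with
\[
\Ex[w_\T(u,v)]\leq w(u,v)+\varepsilon\,(r(u)+r(v))\qquad\text{for all distinct teams $u,v$.}
\]
\end{lemma}
\begin{proof}
The root has portal $o$, so $w_\T(u,v)\leq r(u)+r(v)$ will always hold. Teams with $r(v)=0$ are children of the root. Put $a=\lceil3/\varepsilon\rceil$ and choose $\theta\in\{0,\dots,a-1\}$ uniformly. Divide the other teams into the \emph{bands} $\{v:\rho\leq r(v)<a^a\rho\}$, where $\rho=a^{aj+\theta}$ and $j\in\mathbb Z$.

For each nonempty band, apply Lemma~\ref{kpr} to $G$ with $D=\rho/a$ and contract the clusters. The resulting graph is $F$-minor-free. Apply Lemma~\ref{td} to it with $1/\gamma=a(1+2c_Fa^{a+1})$, and hang the forest below the root. Each team of the band becomes a child of its cluster, or of the root if its cluster was deleted. The portal of a cluster is any one of its vertices $z$, except that we use $o$ instead if $r(z)>4a^a\rho$. Finally, remove nodes with no team below them. The order of this tree is bounded by a constant.

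Let $r(u)\leq r(v)$. If $r(u)\leq r(v)/a$, then $w_\T(u,v)\leq r(u)+r(v)\leq w(u,v)+2r(v)/a$. Otherwise, $u$ and $v$ lie in the same band with probability at least $1-1/a$. Given this, a fixed shortest $u$--$v$ path has length at most $2a^a\rho$, so it meets at most $1+2c_Fa^{a+1}$ clusters in expectation. The probability that one of them is deleted is therefore at most $1/a$.

If none is deleted, one of these clusters is a common ancestor of $u$ and $v$. The vertex chosen in it is within $\rho/a$ of the path, and hence was not replaced by $o$. Then
\[
w_\T(u,v)\leq w(u,v)+2\rho/a\leq w(u,v)+(r(u)+r(v))/a .
\]
The remaining cases have probability at most $2/a$ and error at most $r(u)+r(v)$.
\end{proof}

\subsection{The random partition}\label{sec:partition}
Let $\T$ be a portal tree of order $t$, and let $\varepsilon\in(0,1)$. Replace every internal node by a chain of $W-1$ copies with the same portal, and let its children hang from the lowest copy. Give the copies the \emph{labels} $1,\dots,W-1$. The depth is now at most $h=tW$. The \emph{level} of a node is $h$ minus its depth. Define $b_0=1$ and $b_j=2K_jb_{j-1}$, where $K_j\geq2$ is the least integer with
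\begin{equation}\label{K}
13k\,b_{j-1}^k\,K_j^{-1/4}\leq\frac{\varepsilon}{2th}.
\end{equation}

A node of level $j$ is \emph{large} if it has more than $b_j$ teams below it and its parent, if any, is large. We start with the partition of $V$ whose \emph{parts} are the leaf sets of the topmost nodes that are not large. Then we process the large nodes from the bottom up.

Suppose that a large node of level $j$ has $m$ teams below it. When we reach it, these teams are divided into parts of size at most $b_{j-1}$. Throw these parts independently and uniformly into $\lceil m/(K_jb_{j-1})\rceil$ \emph{bins}. In each bin with at most $b_j$ teams, merge the parts into one. Leave the parts in the other bins unchanged.

The final parts are the blocks of $\B$. Their size is at most the constant $b_h$.

\subsection{The quality of the blocks}
For a schedule $S$, let $w_\T(S)$ be its travel when every leg between two away venues is measured by $w_\T$, and all other legs by $w$.

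\begin{lemma}\label{local}
For every feasible schedule $S$, we have $\Ex[\LP(\B)]\leq w_\T(S)+(4/W+\varepsilon)\Lambda$, where the expectation is over the bins.
\end{lemma}
\begin{proof}
We transform $S$ along with the partition. For each outcome of the bins drawn so far, we maintain two kinds of probability distributions. They are used only in this proof.

Each current part has a random \emph{board}, which is a timetable without slots. Each team $i$ has a random \emph{itinerary}, which is a set of routes in $V\setminus\{i\}$ that pairwise share no team. We call these routes \emph{tours}, and we call two consecutive teams $u,v$ of a tour a \emph{link}. A link has one of three states:
\begin{itemize}
\item \emph{fused}, with price $w(u,v)$;
\item \emph{cut}, with price $r(u)+r(v)$;
\item \emph{pending at $z$}, with price $w(u,z)+w(z,v)$. Here $z$ is an unprocessed large common ancestor of $u$ and $v$ whose label is the day on which the tour occupies $u$.
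\end{itemize}
The price of a tour is the price of its links plus the distances from $i$ to its first and last teams. Splitting the tours at all links that are not fused gives the \emph{pieces} of $i$. Write $\beta(P)$ for the probability that $P$ is an offer of the current board of its part. We keep two invariants.
\begin{enumerate}
\item[(a)] Every piece lies inside a part, and $\sum_i\Pr[P\text{ is a piece of }i]=N\beta(P)$ for every route $P$ inside a part.
\item[(b)] For every team $i$ and interval $J$, the expected number of tours of $i$ with interval $J$ is $N$ times the probability that $J$ is a maximal interval of away days in the pattern of $i$.
\end{enumerate}

\textbf{The initial state.} Take $N$ consecutive windows of $S$, starting after an offset of $0,\dots,W-1$ days. Split the trips at the window boundaries and discard the games outside the windows. What remains are the tours. Splitting a trip of $i$ just before its game at $v$ adds at most $2w(i,v)$, and this happens for at most one offset. So for some offset the total increase is at most $4\Lambda/W$.

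Fuse every link inside an initial part. Make every other link $u,v$ pending at the correctly labeled copy of an ancestor that attains $w_\T(u,v)$. This copy is large, because it has teams of two parts below it. The board of a part is read from a uniformly random window, with the pieces played there as its offers. Then (a) and (b) hold, and the total price is at most $w_\T(S)+4\Lambda/W$.

Now we process a large node $z$ of level $j$ and label $s$, with $m$ teams below it. Write $b=b_{j-1}$ and $K=K_j$. Since $m>2Kb$, the number $g$ of bins satisfies $m/(Kb)\leq g\leq2m/(Kb)$. The parts before the merge are called \emph{old}.

\textbf{Step 1: exchanging tails.} Fix a team $i$ and an outcome of its itinerary. A tour has at most one link pending at $z$. For each $p\in\{1,\dots,k-1\}$, consider the tours whose $p$th link is pending at $z$. This link divides each of them into a \emph{head} and a \emph{tail}. All these heads use the days $s-p+1,\dots,s$. Hence we may reconnect heads and tails through $z$ by any bijection without changing the price, the pieces, or the number of tours with each interval.

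Assign a head to the bin of its last team and a tail to the bin of its first team. Suppose that a bin gets $X$ heads and $Y$ tails. If the bin is merged and $\min(X,Y)\geq\sqrt K\,b$, choose a uniformly random matching of size $\min(X,Y)$ between its heads and tails. A given head and tail are then matched with probability at most $1/(\sqrt K\,b)$. Reconnect the heads and tails left over from all bins arbitrarily. A link formed by one of the random matchings is a \emph{candidate} if its two teams lie in different old parts. Cut all other links pending at $z$.

We count these cuts for one $i$ and one $p$, taking the expectation also over the new bins. The variables $X$ and $Y$ have the same mean, and each has variance at most $bm/g\leq Kb^2$. So $\Ex|X-Y|\leq2\sqrt K\,b$. There are three sources of cuts.
\begin{itemize}
\item A merged bin leaves at most $|X-Y|+\sqrt K\,b$ heads unmatched. This gives at most $3\sqrt K\,bg\leq6m/\sqrt K$ cuts.
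\item By Chebyshev's inequality, a given old part lands in a bin with more than $2Kb$ teams with probability at most $K/(K-1)^2\leq4/K$. This gives at most $4m/K$ cuts.
\item A head is matched to a tail from its own old part with probability at most $1/\sqrt K$. This gives at most $m/\sqrt K$ cuts.
\end{itemize}
Over all $i$ and $p$, Step~1 makes at most $11knm/\sqrt K$ cuts in expectation.

\textbf{Step 2: joining offers.} Now fix the bins. Let $P$ range over the routes that end on day $s$, and $Q$ over those that start on day $s+1$, each inside an old part below $z$. Put
\[
f(P,Q)=\frac1N\sum_i\Pr[\text{$P$ and $Q$ are pieces of $i$ joined by a candidate}].
\]
By (a) and Step~1,
\begin{equation}\label{spread}
\sum_Qf(P,Q)\leq\beta(P),\qquad\sum_Pf(P,Q)\leq\beta(Q),\qquad f(P,Q)\leq\frac{\min\{\beta(P),\beta(Q)\}}{\sqrt K\,b}.
\end{equation}
Below we consider only pairs with $f(P,Q)>0$. Their routes lie in different old parts of one merged bin, and their concatenation is a route.

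Sample the boards of the old parts independently. Let $\xi_P$ indicate that $P$ is an offer, and define
\[
\phi(P,Q)=\frac{f(P,Q)\,\xi_P\,\xi_Q}{\beta(P)\beta(Q)},\qquad
D_P=\sum_Q\frac{f(P,Q)\,\xi_Q}{\beta(P)\beta(Q)} .
\]
Then $\Ex[\phi(P,Q)]=f(P,Q)$, and the total $\phi$-weight at $P$ is $\xi_PD_P$. The variable $D_P$ is independent of $\xi_P$ and has mean at most $1$. A board of an old part has at most $b$ offers that start on day $s+1$. Applying the Cauchy--Schwarz inequality within each old part, and then (\ref{spread}), we get
\[
\Var[D_P]\leq b\sum_Q\frac{f(P,Q)^2}{\beta(P)^2\beta(Q)}\leq\frac1{\sqrt K\,\beta(P)} .
\]
So the expected amount by which the weight at $P$ exceeds $1$ is at most $\beta(P)\sqrt{\Var[D_P]}\leq K^{-1/4}$. The same holds for each $Q$. There are at most $2kmb^k$ routes $P$ and $Q$ in total. Hence we can lower $\phi$ to a fractional matching $\phi'$ with an expected total loss of at most $2kmb^kK^{-1/4}$.

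A fractional matching of a bipartite graph is a convex combination of matchings. Sample a matching with marginals $\phi'$ and concatenate the matched offers. This defines the board of each merged part. The offers $P$ and $Q$ are joined with probability $f'(P,Q)=\Ex[\phi'(P,Q)]\leq f(P,Q)$.

In the itineraries, fuse each candidate between pieces $P$ and $Q$ with probability $f'(P,Q)/f(P,Q)$, and cut it otherwise. The expected number of teams that fuse $P$ with $Q$ is $Nf'(P,Q)$, and no piece or offer takes part in two joins. So (a) is preserved. Invariant (b) is preserved because the distribution of each team's pattern is unchanged. Step~2 makes $N\sum(f-f')\leq2knmb^kK^{-1/4}$ cuts in expectation.

\textbf{The total price.} Fusing a link pending at $z$ does not raise its price, and cutting it adds at most $2r(z)$. By (\ref{K}) and the order of $\T$, processing $z$ raises the expected total price by at most
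\[
13k\,b^kK^{-1/4}\,nm\cdot2r(z)\leq\frac{\varepsilon n}{th}\,m\,r(z)\leq\frac{\varepsilon n}h\sum_{v\text{ below }z}r(v).
\]
Each team has at most $h$ ancestors, so the increases sum to at most $\varepsilon\Lambda$.

\textbf{The final state.} At the end, no link is pending. Each piece $P$ of a tour with interval $J$ becomes the request $(P,J)$. This gives distributions over plans whose total cost is the expected total price, and (a) gives (\ref{lp1}).

It remains to add slots to the boards. The pieces of a tour partition its interval. We partition each maximal away interval $J$ of team $i$ at random, giving each partition a probability proportional to the expected number of tours of $i$ that have interval $J$ and are partitioned in this way. Then (b) gives (\ref{lp2}).
\end{proof}

\section{The Construction of the Schedule}\label{sec:round}
This section applies to every metric. We prove the following rounding theorem.

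\begin{theorem}\label{round}
Let $L\geq2$ be an integer and $\delta=1/L$. There is $W_0$ such that, for every fixed even $W\geq W_0$, every fixed $b$ and all sufficiently large even $n$, the following holds. Given a metric instance of TTP-$k$ and a partition $\B$ into blocks of size at most $b$, one can compute in randomized polynomial time a feasible schedule $S$ with $\Ex[w(S)]\leq\LP(\B)+31\delta\Lambda$.
\end{theorem}

We place most games according to the program and keep a random set of games in reserve to fill the holes. Finishing with a random reserve is a standard idea in graph decomposition; see, e.g.,~\cite{KO13}.

\subsection{The completion of a draft}
\begin{definition}[Draft]
A \emph{$(\delta,\mu)$-draft} consists of a positive even number of days, a letter H or A for each team on each day, a set of games \emph{placed} on these days, and a set $R$ of unplaced games, called the \emph{reserve}, with the following properties.
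\begin{enumerate}
\item[(D1)] On each day, $n/2$ teams have the letter H. No team has $k+1$ equal consecutive letters, and the last two letters of each team differ.
\item[(D2)] The placed games are distinct, agree with the letters, and obey the no-repeat rule. No team has two of them on one day.
\item[(D3)] Each team has at most $\mu n$ days without a placed game, and it is in at most $\mu n$ games that are neither placed nor in $R$.
\item[(R1)] The digraph $R$ has no two opposite arcs, and all its in-degrees and out-degrees lie between $(\delta-\mu)n$ and $(\delta+\mu)n$.
\item[(R2)] For all $X,Y\subseteq V$ of size at least $\mu n$, at least $\delta|X||Y|/2$ arcs of $R$ go from $X$ to $Y$.
\item[(R3)] If $X$ is the set of home teams or the set of away teams of a day, then in $R$ every team has at least $\delta n/3$ out-neighbors and at least $\delta n/3$ in-neighbors in $X$.
\end{enumerate}
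\end{definition}

A game of a schedule is \emph{unplanned} unless the draft places it on the day on which it is played.

\begin{lemma}\label{complete}
For every $\delta\in(0,1/2]$ there is $\mu>0$ such that, for all sufficiently large even $n$, any $(\delta,\mu)$-draft can be turned in polynomial time into a feasible schedule in which each team plays at most $3\delta n$ unplanned games.
\end{lemma}
\begin{proof}
Take $\tau$ from Lemma~\ref{ko} for $\alpha=\delta/2$, and put $\nu=\delta\tau/8$. We choose $\mu$ sufficiently small in terms of $\delta$ and $\tau$. We first describe a procedure that is used twice, with $\theta=\mu$ and then with $\theta=150\mu^{1/4}$.

\textbf{The filling procedure.} On each day, pair the away teams that have no game with the home teams that have no game. Call these pairs \emph{placeholders}. We assume that each team is in at most $\theta n$ placeholders, that (R3) holds with $\delta n/4$ in place of $\delta n/3$, and that at most $\sqrt\theta\,n$ games of each day are marked as \emph{protected}.

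An arc of $R$ is \emph{free} for a day if it is not currently played and its opposite arc is not played on an adjacent day. To remove a placeholder $(i,v)$, we find two other pairs $(x,y)$ and $(x',y')$ of the same day, games or placeholders, such that $(i,y)$, $(x,y')$ and $(x',v)$ are free. We replace the three pairs by these three games. This \emph{switch} changes no letter and respects the no-repeat rule. The teams $x,y,x',y'$ are its \emph{helpers}. We never use a protected game, and we never use a helper that has already helped at least $\sqrt\theta\,n$ times in this run.

There are at most $\theta n^2/2$ switches, so at most $2\sqrt\theta\,n$ teams are ever excluded as helpers. Each team takes part in at most $3\sqrt\theta\,n$ switches. Counting both runs, at most $6\sqrt\theta\,n$ reserve arcs at any team are in use.

It follows that at least $\delta n/4-10\sqrt\theta\,n\geq\delta n/5$ permitted pairs $(x,y)$ have $(i,y)$ free, and as many permitted pairs $(x',y')$ have $(x',v)$ free. By (R2), at least $\delta^3n^2/50$ reserve arcs go from these teams $x$ to these teams $y'$. At most $3\sqrt\theta\,n^2+2n$ of these arcs are not free or lie within a single pair. Hence a switch always exists.

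\textbf{Stage 1: filling the draft.} Run the procedure with $\theta=\mu$ and no protected game. Let $U$ be the set of games outside $R$ that are now unplayed. Each team is in at most $4\sqrt\mu\,n$ games of $U$.

Let $d_i$ be the number of home games minus the number of away games that team $i$ has played. The numbers $d_i$ are even and sum to zero. Since $d_i$ also equals the number of unplayed away games minus the number of unplayed home games of $i$, (R1) gives $|d_i|\leq(2\mu+3\sqrt\mu+4\sqrt\mu)n\leq9\sqrt\mu\,n$.

\textbf{Stage 2: playing $U$ and restoring the balance.} Form a multigraph from $U$ by adding \emph{transfer edges}. Each of them joins a team with $d_i>0$ to one with $d_i<0$, and team $i$ gets $|d_i|/2$ of them. The maximum degree is at most $9\sqrt\mu\,n$. Color the edges greedily and split large color classes. This partitions them into at most $24\mu^{1/4}n$ matchings, each of size at most $\mu^{1/4}n$. Add one empty matching. For each matching, append six days with the following letters.
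\begin{itemize}
\item For a game $(i,v)\in U$, team $i$ gets AHAHAH and team $v$ gets HAHAHA. The game is placed on the third day and is protected.
\item For a transfer edge, the team with $d_i>0$ gets AHAAHA, and the other team gets HAHHAH.
\item Half of the remaining teams get HAHAHA and half get AHAHAH. We choose the halves so that all but at most $\mu^{1/4}n$ of these teams start with the letter they had on day~$1$.
\end{itemize}
On each new day, $n/2$ teams are at home. The set of home teams differs in at most $3\mu^{1/4}n$ teams from that of day~$1$ or from its complement. So we can run the procedure on the new days with $\theta=150\mu^{1/4}$. The only games that this run removes are reserve games.

\textbf{Stage 3: playing the rest.} The unplayed games now form a digraph $R'\subseteq R$. All teams have played equally many games, half of them at home, so $R'$ is regular. Each team has lost $O(\mu^{1/8})n$ arcs of $R$. Thus the degree of $R'$ is at least $\delta n/2$.

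Let $\tau n\leq|X|\leq(1-\tau)n$. By (R2), fewer than $\mu n$ teams have less than $\delta|X|/2$ in-neighbors in $X$ in $R$. Every other team has at least $\nu n$ in-neighbors in $X$ in $R'$, and $(1-\mu)n\geq|X|+\nu n$. So Lemma~\ref{ko} partitions $R'$ into Hamilton cycles. As $n$ is even, each cycle consists of two perfect matchings. We append them as two days, on which every team plays HA or AH.

Every game has now been played exactly once. The last day of Stage~2 and all later days use only arcs of $R$, so they obey the no-repeat rule by (R1). Each appended segment has runs of length at most two, and it begins and ends with two different letters for every team. Together with (D1), this gives the at-most-$k$ rule. Finally, all unplanned games lie in $R\cup U$, and each team is in at most $2(\delta+\mu)n+4\sqrt\mu\,n\leq3\delta n$ of these.
\end{proof}

\subsection{The construction of the draft}\label{sec:draft}
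Take $\mu\leq1$ from Lemma~\ref{complete}, put $\eta=\mu/10$, and let $W\geq W_0=1/\eta$. Compute an optimal solution of the block program.

We first smooth the distribution of timetables of each block. With probability $1-\eta$ we use the distribution from the program. With probability $\eta$ we give each team an independent uniformly random pattern, and take a uniformly random timetable with these patterns. Let $\tilde\alpha$ and $\tilde\beta$ be the new probabilities of slots and offers. Then
\begin{equation}\label{smooth}
\tilde\alpha\geq\max\{\lambda,(1-\eta)\alpha\}\quad\text{and}\quad\tilde\beta\geq\max\{\lambda,(1-\eta)\beta\}
\end{equation}
for every possible slot and every route inside a block, where $\lambda>0$ is a constant.

By (\ref{lp1}) and (\ref{lp2}), the expected numbers of home teams and of away teams agree on each day of the window. This remains true after smoothing, since the set of patterns is symmetric in H and A.

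Put $E=\lfloor\sqrt n\rfloor$ and $M=\lceil N/(LE)\rceil$. The draft has \emph{phases} $1,\dots,L-1$. Each phase has $E$ \emph{epochs}, and each epoch has $M$ windows. All random choices below are independent.

\begin{enumerate}
\item For each epoch, every block samples a timetable, which it uses in all $M$ windows of the epoch.
\item For each two distinct blocks $B,B'$, give $(B,B')$ and $(B',B)$ two distinct colors, chosen uniformly from $\{0,\dots,L-1\}$. The reserve $R$ consists of the games $(i,v)\in B\times B'$ for which $(B,B')$ has color $0$.
\item Every team samples a plan for every block. Consider a team $i\in B$ and a block $B'\neq B$ such that $(B,B')$ has color $c\geq1$. An epoch of phase $c$ is \emph{open} for a request $(P,J)$ in the plan of $i$ for $B'$ if in this epoch $P$ is an offer and $(I(P),J)$ is a slot of $i$. Send each such request to a uniformly random open epoch.
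\item In each epoch, form the bipartite graph whose vertices are the slots of all teams and the offers of all blocks, and whose edges are the requests sent to the epoch. By K\"onig's theorem, partition its edges into as many matchings as its maximum degree. Assign one matching to each of the $M$ windows, as long as matchings remain, and drop the others. Place the games of each assigned request on the days of its route in that window.
\item Change a few letters, as described in the proof below, so that exactly $n/2$ teams are at home on each day. If a team has a game on a day where its letter changes, remove that game.
\item Insert one day before and one day after every window. On such a day no game is placed, and each team gets the letter opposite to its letter on the adjacent day of that window.
\end{enumerate}

\begin{lemma}\label{draft}
With high probability, these steps succeed and give a $(\delta,\mu)$-draft.
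\end{lemma}
\begin{proof}
Each concentration estimate below fails with probability $\exp(-n^{\Omega(1)})$, so we may take a union bound over all teams, routes, days and epochs.

\textbf{The degrees in Step 4.} For a team $i$ and a route $P$ in another block, each epoch of a phase has both the slot $(I(P),J)$ and the offer $P$ with probability $\tilde\alpha(i,I(P),J)\tilde\beta(P)\geq\lambda^2$. By Hoeffding's inequality, w.h.p.\ the number of such epochs is always $(1+o(1))E\,\tilde\alpha(i,I(P),J)\tilde\beta(P)$.

Fix the timetables, an epoch, and a slot $(I,J)$ that team $i$ has in it. Let $\xi_P$ indicate that $P$ is an offer in this epoch. The expected degree of the slot over Steps 2 and 3 is
\[
\frac{1+o(1)}{LE\,\tilde\alpha(i,I,J)}\sum_{P}\frac{q(i,P,J)\,\xi_P}{\tilde\beta(P)},
\]
where $P$ ranges over the routes with interval $I$ in the other blocks. As a function of the timetables, the sum has mean at most $N\alpha(i,I,J)$ by (\ref{lp2}). The blocks contribute to it independently, each at most $b/\lambda$. So w.h.p.\ it is at most $N\alpha(i,I,J)+o(n)$. By (\ref{smooth}), the expected degree is then at most $(1+o(1))M/(1-\eta)$. The same argument, with slots and offers exchanged and with (\ref{lp1}), gives this bound for every offer.

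Given the timetables, each degree is a sum of independent contributions of size at most $b$, one for each other block. Since $M=\Theta(\sqrt n)$, the Chernoff bound shows that w.h.p.\ all degrees are at most $(1+2\eta)M$. Thus Step~4 drops at most $2\eta M$ matchings per epoch. A matching contains at most $W$ games of any team. So each team loses at most $2\eta MW\cdot LE\leq4\eta n+o(n)$ games in this step.

\textbf{The changes in Step 5.} W.h.p., the number of home teams is within $n^{2/3}$ of $n/2$ on every day. Moreover, by the smoothing, w.h.p.\ every pattern is used by $\Omega(n)$ teams in every epoch.

For a day $s$, consider a word that alternates before day $s$, alternates after day $s$, and has different letters on days $s-1$ and $s+1$ if both exist. It is a pattern for either choice of the letter on day $s$. Hence in each window there are $\Omega(n)$ teams whose letter on day $s$ can be changed in the required direction.

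We make the changes one at a time, at most once per team and window. There are $O(n^{2/3})$ changes per window and $O(n^{5/3})$ in total. Say that a change \emph{hits} the team and its opponent on that day, if any. Only $O(n^{5/6})$ teams can be hit $n^{5/6}$ times or more, so we can always choose a change that hits none of them. Thus each team loses $o(n)$ games in this step.

\textbf{The reserve.} Opposite arcs get different colors, and each arc between two blocks is in $R$ with probability $\delta$. By Hoeffding's inequality, w.h.p.\ all degrees of $R$ are $\delta n+o(n)$, which gives (R1). The letters from Step~1 are independent of $R$, and Step~5 changes $o(n)$ letters per day, so (R3) follows in the same way. For fixed $X$ and $Y$, the inequality in (R2) fails with probability $\exp(-\Omega(n^2))$. A union bound over the $4^n$ choices gives (R2).

\textbf{The remaining properties.} Steps 5 and 6 give (D1). Each day of a team lies in exactly one slot or one offer, so no team gets two games on a day. The routes of a plan share no team, so no game is placed twice. Opposite games are placed in different phases, which are separated by days without games. This gives (D2).

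By (\ref{lp1}) and (\ref{lp2}), the sampled plans contain in expectation exactly $NW$ of the $2n-2$ games of any team. By Hoeffding's inequality, w.h.p.\ they miss only $o(n)$ of them. At most $2b$ games of a team lie inside its block. Hence each team is in at most $4\eta n+o(n)$ games that are neither placed nor in $R$, and it has at least $2(1-\delta)n-4\eta n-o(n)$ placed games. The number of days is
\[
(L-1)EM(W+2)\leq2(1-\delta)n+4n/W+o(n).
\]
So each team has at most $8\eta n+o(n)\leq\mu n$ days without a game, and (D3) holds.
\end{proof}

\subsection{The quality of the schedule}
\begin{proof}[Proof of Theorem~\ref{round}]
We build the draft and apply Lemma~\ref{complete}. If a step fails or exceeds its time bound, we return any feasible schedule, such as the TTP-2 schedule of~\cite{TW12}. By Lemma~\ref{draft} and (\ref{basic}), this case adds $o(\Lambda)$ to the expected travel.

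Suppose that we have a $(\delta,\mu)$-draft and its completion $S$. We give each team $i$ a \emph{reference position} on every day. During a slot to which Step~4 assigned a request, it is the host prescribed by that request. During an empty slot, it is $o$. On all other days, it is $i$. By the triangle inequality, the closed walk from $i$ through these positions has length at most the cost of the assigned requests of $i$, plus $2r(i)$ for each empty slot. Every empty slot contains a day on which $i$ plays an unplanned game. So the empty slots of all teams contribute at most $6\delta\Lambda$.

The actual position of $i$ differs from its reference position only on days when it plays an unplanned game. Changing one position of a walk from $x$ to $y$ adds at most $2r(x)+2r(y)$. Here each of $x$ and $y$ is either $o$, or $i$, or a team $v$ for which the game $(i,v)$ is unplanned. Each team plays at most $3\delta n$ unplanned games, so the positions equal to $i$ contribute at most $12\delta\Lambda$ over all teams. Each unplanned game supplies its host at most once as $x$ and once as $y$, which contributes at most another $12\delta\Lambda$.

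Hence $w(S)$ is at most $30\delta\Lambda$ plus the total cost of the sampled plans. The expectation of the latter is $\LP(\B)$. Therefore $\Ex[w(S)]\leq\LP(\B)+30\delta\Lambda+o(\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We may assume that $\varepsilon<1$. Put $L=\lceil19k/\varepsilon\rceil$ and $\delta=1/L$, and fix an even $W\geq\max\{W_0,L\}$. Sample $\T$ by Lemma~\ref{portal} and $\B$ as in Section~\ref{sec:partition}, both with $\delta$ as the error parameter. The block size is bounded by a constant. If $n$ is too small for Theorem~\ref{round}, solve the instance by exhaustive search. Otherwise apply Theorem~\ref{round} to get a schedule $S$.

Let $S^*$ be an optimal schedule. In the travel of any team, each host is incident to at most two legs. So Lemma~\ref{portal} gives $\Ex[w_\T(S^*)]\leq\OPT+2\delta\Lambda$. By Lemma~\ref{local}, $\Ex[\LP(\B)]\leq\OPT+7\delta\Lambda$. With (\ref{basic}), we obtain
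\[
\Ex[w(S)]\leq\OPT+38\delta\Lambda\leq(1+19k\delta)\cdot\OPT\leq(1+\varepsilon)\cdot\OPT.\qedhere
\]
\end{proof}

\section{Conclusion}
For fixed $k\geq3$, TTP-$k$ was known to be APX-hard in general and to have an approximation scheme on the line. We showed that it has a randomized PTAS on every class of graphs that excludes a fixed minor, although the independent lower bound is not asymptotically tight there. The graph is used only in Lemma~\ref{portal}, so the scheme applies to any family of metrics for which such portal trees can be sampled.

The constants in our algorithm are very large, and it is not meant for leagues of practical size. We leave open whether it can be derandomized and whether a scheme exists on planar graphs when $k$ is part of the input.

\appendix
\section{Proof of Proposition~\ref{gap}}\label{app}
\begin{proof}
Let $p$ be even. We attach $2p$ \emph{branches} to a vertex $x$ that holds no team. Half of them are pendant edges of length $10$, each with two teams at its far end. The other half are \emph{fans}. A fan has three teams $u,m,v$ and edges $xu,xv$ of length $11$, $xm$ of length $9$, and $um,mv$ of length $3$. The graph is outerplanar, $n=5p$, and $\ILB=\Theta(n^2)$.

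\textbf{The optimal trips.} Consider a traveling team at distance $\rho\in\{9,10,11\}$ from $x$. A trip that avoids its own branch has length $2\rho+\ell$, where $\ell$ is the length of the same trip made from $x$. Give each host in another branch the weight $(2\rho+28)/3$ if it is in a fan, and $\min\{\rho+10,(2\rho+40)/3\}$ otherwise.

A trip with one host is longer than the weight of that host. Two hosts have total weight at most $2\rho+20$, while $\ell\geq20$, with $\ell=20$ only for a pendant pair. Three hosts, $j$ of them in fans, have total weight at most $2\rho+40-4j$. Here $\ell\geq40$ if $j=0$, and $\ell\geq38$ if the trip meets more than one branch. Within one fan, $\ell=28$ for the order $u,m,v$ and its reverse, and $\ell=29$ otherwise.

So every such trip is at least as long as the weight of its hosts. Equality holds only for
\begin{itemize}
\item a fan visited in the order $u,m,v$ or its reverse;
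\item a pendant pair, when $\rho\leq10$;
\item a pendant pair preceded or followed by one more pendant team, when $\rho\geq10$.
\end{itemize}
Call all other trips \emph{wasteful}, including the $O(n)$ trips that meet the branch of the traveling team. Apart from the latter, a wasteful trip exceeds its weight by at least $1/3$. Each team can cover all but $O(1)$ hosts with trips that attain equality. Hence a schedule with $X$ wasteful trips has travel at least $\ILB+X/3-O(n)$.

\textbf{The conflict.} Suppose that the proposition fails. Then for infinitely many $p$ there is a feasible schedule with $o(n^2)$ wasteful trips. Choose a fan whose teams make and host only $o(n)$ wasteful trips. Its teams $u$ and $v$ have $\rho=11$, so all but $o(n)$ of their trips have three games. They therefore have $n/3+o(n)$ home stands each, and all but $o(n)$ of these have three games. Its team $m$ has $\rho=9$, so it makes at least $2p-o(n)$ trips. Thus $m$ has at least $2n/5-o(n)$ home stands.

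All but $o(n)$ days are more than $30$ days away from the ends of the season, from all wasteful visits to the fan, and from all trips and home stands of $u$ and $v$ with fewer than three games. Around such a day, both $u$ and $v$ repeat HHHAAA. Number the days so that $u$ is at home on the residues $0,1,2$ modulo $6$. Every guest of $u$ is at $v$ two days earlier or two days later.

The six guests of $u$ on the even days of three consecutive stands need six even home days of $v$ within $19$ days. So $v$ has two even home residues, and its home residues are $\{0,1,2\}$, $\{2,3,4\}$ or $\{4,5,0\}$. The first choice leaves no day for the guest of $u$ on residue $1$. With the second choice, the guests of $u$ on residues $1$ and $2$ must visit $v$ afterwards. Residue $4$ is then taken, so the guest on residue $0$ does the same. The third choice is symmetric.

In both possible cases, the home days of $m$ are those of $u$ shifted by one day. So all but $o(n)$ home stands of $m$ have three games, and $m$ has at most $n/3+o(n)$ home stands. This contradicts the lower bound of $2n/5-o(n)$.
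\end{proof}

\end{document}
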